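\documentclass[12pt,a4paper]{article}
\usepackage[hmargin=2.5cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ind}{\mathbf{1}}

\title{Optimal Convergence of Regress-Later Estimates\\ in Least Squares Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Regress-Later method estimates a conditional expectation by regressing a simulated payoff on basis functions of the terminal state. Beutner, Pelsser and Schweizer proved that its mean-square error is of order $K^{-\gamma}$, where $\gamma$ is an approximation exponent in $L_4$ and a moment condition limits the number $K$ of basis functions. We show that, with the same hypotheses and the same data, a correction of the fit always improves this rate by a power of the sample size $N$. We then determine the minimax rate under hypotheses of this type, up to constants and without any compactness assumption. If the moment grows like $K^\beta$ and $\gamma>\beta/2$, the optimal rate is $N^{-\gamma/\beta-1/2}$, whereas the earlier theorem stops short of $N^{-\gamma/\beta}$. The optimal estimator lets the number of basis functions vary from point to point. For Legendre polynomials it attains the minimax rate, which ordinary least squares misses by a power of $N$ for every choice of $K$.
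\end{abstract}

\section{Introduction}

Least Squares Monte Carlo computes a conditional expectation $\EE[X|\cF_t]$ by regression on $N$ simulated paths. In the Regress-Later variant of \citet{GY}, the payoff $X=g(U)$ is regressed on orthonormal functions $e_1,\dots,e_K$ of the terminal state $U$ whose conditional expectations are known. The responses carry no noise, so the mean-square error can fall faster than $N^{-1}$. \citet{BPS}, henceforth BPS, made this precise. Let $a_K$ be the residual of the orthogonal projection of $g$ on the first $K$ basis functions, and put $\kappa_K=\sum_{k\le K}e_k^2$ and $H(K)=\EE[\kappa_K(U)^2]$. Their main theorem (Theorem 3.1 there) states that if
\begin{equation}\label{eq:BPS}
\|a_K\|_4^2=O(K^{-\gamma})\qquad\text{and}\qquad H(\cK(N))/N\to0,
\end{equation}
then least squares with $\cK(N)$ terms has squared $L_2$ error $O_\PP(\cK(N)^{-\gamma})$.

Other work admits more terms for suitable bases. \citet{CDL} and \citet{BCCK} allow $\sup\kappa_K$ to be of order $N$ up to a logarithm, and \citet{Oliveira} allows $K$ proportional to $N$ when the $L_4$ and $L_2$ norms are equivalent on the span. \citet{PS} obtain the squared error $O_\PP(\|a_K\|_2^2/N)$ for the unconditional mean. Each of these bounds is governed by the approximation error at a dimension where the sample Gram matrix is still stable. Rates that do not depend on the growth of the basis are known when the sampling law may be adapted to the basis; see \citet{CM}, \citet{Krieg} and \citet{CD}. Optimal rates are also known for classical smoothness classes under regular designs \citep{KK,KS}, and \citet{BS} obtain high polynomial rates for smooth problems driven by Euler schemes. We keep the setting of BPS, in which the basis is arbitrary and the paths are simulated under the law of the model.

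Our starting point is that the Gram matrix breaks down because of a set of small probability, and that a residual controlled in $L_4$ has little $L_2$ mass on such a set. It therefore pays to continue the expansion beyond the point of breakdown. This leads to three results.

First, whenever least squares with $\cK$ terms is stable, a correction computed from the sample alone improves the rate $\cK^{-\gamma}$ to $\cK^{-\gamma}(\cK/N)^\theta$, for any $\theta\le1/2$ with $\theta<\gamma$. Under \eqref{eq:BPS} the gain is always a power of $N$. The result applies equally under any other condition that ensures stability.

Second, we find the exact minimax rate for every regular bound on $H$, with approximation measured in any $L_p$, $2\le p\le\infty$. For $p=4$, $H(K)=O(K^\beta)$ and $\gamma>\beta/2$ it is $N^{-\gamma/\beta-1/2}$. Convergence faster than $N^{-1}$ can thus be guaranteed exactly when $\gamma>\beta/2$, while \eqref{eq:BPS} requires $\gamma>\beta$. The upper bound follows from an oracle inequality that holds for every law, every basis and every square-integrable payoff.

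Third, the estimator does have to be changed. For Legendre polynomials, $p=4$ and $\gamma>1$, the minimax rate is $N^{-(\gamma+1)/2}$. Ordinary least squares cannot beat $N^{-\gamma/2}$ by more than logarithms, even if $K$ is chosen with knowledge of $g$.

To our knowledge the rates and the oracle inequality are new. Several of the tools are not. Re-estimating the coefficients of a residual on growing spaces is the method of \citet{WW} and \citet{Krieg}, who use importance sampling; this is the closest earlier construction. We replace importance sampling by a damping familiar from normalised least mean squares filters. Our second estimator is a stochastic proximal point iteration \citep[see][]{AD}, analysed by a stability argument in the spirit of \citet{BE}. The lower bounds use the classical random-sign and two-point methods \citep[see][Chapter 2]{Tsybakov}.

Section \ref{sec:model} sets out the model and the two estimators. Section \ref{sec:rates} derives their rates and the lower bound. Section \ref{sec:legendre} treats Legendre polynomials, and Section \ref{sec:conclusion} concludes. The lemmas are proved in the appendix.

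\section{Mathematical Model for Regress-Later}\label{sec:model}

Let $Z$ be a process on $[0,T]$ with filtration $(\cF_t)$ under the simulation measure $\PP$. The payoff is $X=g(U)$, where $U=A_T(Z)\in\mathbb R^\ell$ is a functional of the path with law $\mu$, and $g\in L_2(\mu)$. The support of $\mu$ need not be compact. We write $\|\cdot\|_p$ for the norm of $L_p(\mu)$ and drop the index when $p=2$. Throughout, $(U_i,X_i)$, $i=1,\dots,N$, are independent copies of $(U,X)$, independent of $Z$.

Let $(e_k)_{k\ge1}$ be an orthonormal basis of $L_2(\mu)$. For $K\ge0$ let $P_K$ be the orthogonal projection on $V_K=\operatorname{span}(e_1,\dots,e_K)$, with $V_0=\{0\}$, and put
\[
a_K=g-P_Kg,\qquad \kappa_K=\sum_{k=1}^Ke_k^2,\qquad H(K)=\int\kappa_K^2\,d\mu .
\]
Then $\int\kappa_K\,d\mu=K$, hence $H(K)\ge K^2$. Also $|P_Kf(u)|^2\le\kappa_K(u)\|f\|^2$ by Cauchy--Schwarz. We put $\cD=\{1,2,4,\dots\}$.

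An estimate $\hat g=\sum_k\hat\alpha_ke_k$ of $g$ gives the estimate $\sum_k\hat\alpha_k\EE[e_k(U)|\cF_t]$ of $\EE[X|\cF_t]$. By Jensen's inequality its mean-square error, given the sample, is at most $\|g-\hat g\|^2$. This is the quantity that BPS bound for the ordinary least squares estimator $\hat g^K\in V_K$. Both estimators below are linear in the $X_i$ and take values in $V_{2N}$.

\subsection{Regress-Later with corrected sieves}

Fix $1\le\cK\le N$. Let $f_0\in V_\cK$ be the least squares fit, of minimal norm, to the first $n_0=\lceil N/2\rceil$ observations. Its Gram matrix is
\[
G_N=\Big(\frac1{n_0}\sum_{i\le n_0}e_k(U_i)e_l(U_i)\Big)_{k,l\le\cK}.
\]
Put $K_j=2^j\cK$ and let $J\ge0$ be the least integer with $K_J\ge N$. Among the remaining observations choose disjoint blocks $I_1,\dots,I_J$ of sizes $n_j=\lceil N/(4j^2)\rceil$. They fit for large $N$, because $\sum_{j=1}^Jn_j\le\pi^2N/24+\log_2N+1$. Define
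\begin{equation}\label{eq:correction}
f_j=f_{j-1}+\sum_{i\in I_j}\frac{X_i-f_{j-1}(U_i)}{n_j+\kappa_{K_j}(U_i)}\sum_{k=1}^{K_j}e_k(U_i)\,e_k,\qquad j=1,\dots,J.
\end{equation}
The \emph{corrected estimator} is $\tilde g_N=f_J$. Like ordinary least squares, it uses only the numbers $X_i$ and $e_k(U_i)$.

\subsection{Regress-Later with local sieves}

Let $M\in\cD$ satisfy $N\le M<2N$. For $\lambda>0$, call $K\in\{0\}\cup\cD$ \emph{resolved at $\lambda$} if
\[
\int_{\{\kappa_K>\lambda\}}\kappa_K\,d\mu\le\frac14 .
\]
Let $k_\lambda(u)$ be the largest $K\in\{0\}\cup\cD$ with $K\le M$ that is resolved at $\lambda$ or satisfies $\kappa_K(u)\le\lambda$. The \emph{local partial sum} of $f\in L_2(\mu)$ is
\[
S_\lambda f(u)=(P_{k_\lambda(u)}f)(u).
\]
It keeps many terms where the basis functions are small and few where they are large.

Fix an integer $r\ge1$ and put $\lambda_n=n/(24r)$. Starting from $h_0=0$, define for $n=1,\dots,N$
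\begin{equation}\label{eq:local}
h_n=\operatorname*{arg\,min}_{h\in V_M}\Big\{\big(X_n-S_{\lambda_n}h(U_n)\big)^2+\|h-S_{\lambda_n}h\|^2+\lambda_n\|h-h_{n-1}\|^2\Big\}.
\end{equation}
The \emph{local estimator} is $g_N^*=h_N$. Each step is a strictly convex linear least squares problem. The first term fits the local partial sum to the new observation, and the second penalises the part of $h$ that this sum omits. The second term requires integrals of products of basis functions over known sets. These are determined by $\mu$, which the user of a simulation controls, and do not depend on the payoff.

\section{Convergence Rates for Regress-Later with corrected and local sieves}\label{sec:rates}

\begin{assumption}\label{as:approx}
There are $\gamma>0$ and $p\in[2,\infty]$ such that $\|a_K\|_p^2\le(K+1)^{-\gamma}$ for all $K\ge0$.
\end{assumption}

We write $\cG$ for the convex, symmetric class of such $g$, and $\nu=1-2/p$. The constant one is a normalisation, since the estimators are linear. For $p=4$ this is Assumption 3.1 of BPS, which also concerns the residual of the orthogonal projection. Including $K=0$ costs nothing, because their growth condition implies $e_1\in L_4(\mu)$.

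\begin{assumption}\label{as:stable}
The sequence $\cK=\cK(N)\le N$ satisfies
\[
\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}\PP\big(\lambda_{\min}(G_N)<\varepsilon\big)=0 .
\]
\end{assumption}

The growth condition in \eqref{eq:BPS} implies Assumption \ref{as:stable}, since $\EE\|G_N-I\|_F^2\le H(\cK)/n_0$ in the Frobenius norm. So does $\sup\kappa_\cK\cdot\log(2\cK)=o(N)$, by the matrix Chernoff bound used in \citet{CDL}. To state the first result, put
\[
\tau(N,K)=\min\{1,\;K/N,\;H(K)/N^2\}.
\]

\begin{theorem}\label{th:corrected}
Let Assumption \ref{as:approx} with $p=4$ and Assumption \ref{as:stable} hold. Then
\begin{equation}\label{eq:corrected}
\|g-\tilde g_N\|^2=O_\PP\Big(\sum_{j\ge0}(j+1)^4\,(2^j\cK)^{-\gamma}\,\tau(N,2^j\cK)^{1/2}\Big).
\end{equation}
In particular:
\begin{itemize}
\item[(a)] $\|g-\tilde g_N\|^2=O_\PP\big(\cK^{-\gamma}(\cK/N)^\theta\big)$ for every $\theta\in(0,1/2]$ with $\theta<\gamma$;
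\item[(b)] if $H(K)=O(K^\beta)$ with $\beta<2\gamma$, then $\|g-\tilde g_N\|^2=O_\PP\big(\cK^{-\gamma+\beta/2}/N\big)$.
\end{itemize}
\end{theorem}

Under \eqref{eq:BPS} we have $\cK=o(\sqrt N)$. Part (a) then improves the rate of BPS by the factor $N^{-\theta/2}$, which is $N^{-1/4}$ when $\gamma>1/2$. In part (b) the factor is $N^{-1/2}$ or better whenever $\cK^\beta=O(N)$. The proof rests on two lemmas.

\begin{lemma}\label{lem:start}
Under Assumption \ref{as:stable}, $\|f_0-P_\cK g\|^2=O_\PP\big(\int a_\cK^2\min\{1,\kappa_\cK/N\}\,d\mu\big)$.
\end{lemma}

\begin{lemma}\label{lem:correction}
For $1\le j\le J$,
\[
\EE\big[\|f_j-P_{K_j}g\|^2\,\big|\,f_0,\dots,f_{j-1}\big]\le\int(g-f_{j-1})^2\frac{\kappa_{K_j}}{n_j+\kappa_{K_j}}\,d\mu .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:corrected}]
Put $v_K=\min\{1,\kappa_K/N\}$. Since $v_K^2\le\min\{1,\kappa_K/N,\kappa_K^2/N^2\}$, we have $\|v_K\|^2\le\tau(N,K)$. By Cauchy--Schwarz, for all $K,K'\ge1$,
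\begin{equation}\label{eq:CS}
\int a_{K'}^2v_K\,d\mu\le(K')^{-\gamma}\tau(N,K)^{1/2}.
\end{equation}
Let $d_j^2=\EE[\|f_j-P_{K_j}g\|^2\,|\,f_0]$. The weight in Lemma \ref{lem:correction} is at most $\min\{1,4j^2v_{K_j}\}$, and $g-f_{j-1}=a_{K_{j-1}}+(P_{K_{j-1}}g-f_{j-1})$. Minkowski's inequality and \eqref{eq:CS} give
\[
d_j\le d_{j-1}+2j\,K_{j-1}^{-\gamma/2}\,\tau(N,K_j)^{1/4}.
\]
Summing over $j$ and applying Cauchy--Schwarz with $\sum j^{-2}<\infty$, we obtain
\[
d_J^2\le2d_0^2+C_\gamma\sum_{j=1}^Jj^4K_j^{-\gamma}\tau(N,K_j)^{1/2}.
\]
By Lemma \ref{lem:start} and \eqref{eq:CS}, $d_0^2=O_\PP(\cK^{-\gamma}\tau(N,\cK)^{1/2})$. Finally, $\|g-f_J\|^2=\|a_{K_J}\|^2+\|f_J-P_{K_J}g\|^2$, where $\|a_{K_J}\|^2\le K_J^{-\gamma}$ and $\tau(N,K_J)=1$. Markov's inequality, conditionally on $f_0$, yields \eqref{eq:corrected}. Part (a) follows from $\tau(N,K)^{1/2}\le(K/N)^\theta$, and part (b) from $\tau(N,K)^{1/2}\le H(K)^{1/2}/N$.
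\end{proof}

We turn to the local estimator, for which no stability condition is needed. Put
\[
w_n=\binom{n+r}{r}\Big/\binom{N+r}{r},\qquad 0\le n\le N .
\]

\begin{theorem}\label{th:oracle}
For every law $\mu$, every orthonormal basis, every $g\in L_2(\mu)$ and every $N\ge1$,
\[
\EE\|g-g_N^*\|^2\le72\sum_{n=1}^N(w_n-w_{n-1})\,\|g-S_{\lambda_n}g\|^2+49\,\|a_M\|^2+w_0\|g\|^2 .
\]
\end{theorem}

The weights $w_n-w_{n-1}$ sum to less than one and favour $n$ of order $N$. The risk is thus controlled by the errors of local partial sums formed with the exact coefficients. Of the next two lemmas, the first proves the theorem and the second bounds its right-hand side.

\begin{lemma}\label{lem:step}
Let $E_n=\EE\|h_n-P_Mg\|^2$ and $b_n=3\|g-S_{\lambda_n}g\|^2+2\|a_M\|^2$. Then
\[
(\lambda_n+1/24)\,E_n\le\lambda_nE_{n-1}+b_n,\qquad 1\le n\le N .
\]
\end{lemma}

\begin{lemma}\label{lem:bias}
For $g\in\cG$ and $\lambda>0$,
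\[
\|g-S_\lambda g\|^2\le N^{-\gamma}+2^\gamma\sum_{K\in\cD\text{ not resolved at }\lambda}K^{-\gamma}\,\mu(\kappa_K>\lambda)^\nu .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:oracle}]
Lemma \ref{lem:step} reads $(n+r)E_n\le nE_{n-1}+24rb_n$. As $w_{n-1}=w_n\,n/(n+r)$, this is
\[
w_nE_n\le w_{n-1}E_{n-1}+24(w_n-w_{n-1})b_n .
\]
Sum over $n$, and use $w_N=1$, $E_0\le\|g\|^2$ and $\EE\|g-g_N^*\|^2=\|a_M\|^2+E_N$.
\end{proof}

Note that $w_0\le r!\,N^{-r}$ and $w_n-w_{n-1}\le C_rn^{r-1}N^{-r}$. If $r>\gamma$, then $\sum_{n\le N}n^{r-1-\gamma}=O(N^{r-\gamma})$. So for $g\in\cG$ and $r>\gamma$, Theorem \ref{th:oracle} gives
\begin{equation}\label{eq:transfer}
\EE\|g-g_N^*\|^2\le C_{\gamma,r}\Big(N^{-\gamma}+\sup_{0<\lambda\le N}(\lambda/N)^\gamma\,\|g-S_\lambda g\|^2\Big).
\end{equation}

We can now determine the best possible rate. Call $\bar H:\mathbb N\to(0,\infty]$ an \emph{envelope} if $\bar H(K)/K^2$ is nondecreasing and at least $16$; recall that $H(K)\ge K^2$ for every basis. For $x>0$ define
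\begin{equation}\label{eq:rho}
\rho(x)=\sum_{K\in\cD:\ \bar H(K)\ge x}K^{-\gamma}\,\min\Big\{1,\frac Kx,\frac{\bar H(K)}{x^2}\Big\}^{\nu}.
\end{equation}

\begin{theorem}\label{th:minimax}
Let $\bar H$ be an envelope, $2\le p\le\infty$ and $r>\gamma>0$. There are $c,C>0$, depending only on $\gamma$ and $r$, such that the following hold for every $N\ge1$.
\begin{itemize}
\item[(a)] For every law and orthonormal basis with $H\le\bar H$,
\[
\sup_{g\in\cG}\EE\|g-g_N^*\|^2\le C\rho(N).
\]
\item[(b)] There are a law and an orthonormal basis with $H\le\bar H$ for which every estimator $\hat g$ satisfies
\[
\sup_{g\in\cG}\PP\big(\|g-\hat g\|^2\ge c\rho(N)\big)\ge1/4 .
\]
\end{itemize}
\end{theorem}

The estimator in (a) uses neither $p$ nor $\bar H$, and needs only an upper bound on $\gamma$. The estimators in (b) may be nonlinear and may depend on everything except $g$.

For $p=4$ and $\bar H(K)=LK^\beta$, with $L\ge16$ and $\beta\ge2$, the sum \eqref{eq:rho} starts near $K=N^{1/\beta}$. Its terms are geometric apart from changes of ratio near $N^{1/(\beta-1)}$ and $N$. Hence
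\begin{equation}\label{eq:table}
\rho(N)\asymp
\begin{cases}
N^{-1/2-\gamma/\beta},&\gamma>\beta/2,\\
N^{-1/2-(\gamma-1/2)/(\beta-1)},&1/2<\gamma<\beta/2,\\
N^{-\gamma},&\gamma<1/2 .
\end{cases}
\end{equation}
The exponents agree at the boundaries, with an extra factor $\log N$ at $\gamma=\beta/2$, and at $\gamma=1/2$ if $\beta>2$. Each of these rates is smaller than $N^{-\gamma/\beta}$ by a power of $N$. The choice $\bar H\equiv\infty$ removes the growth condition altogether and gives $N^{-\min\{\gamma,1/2\}}$ for $\gamma\ne1/2$. For $p=2$ and $\bar H(K)=LK^\beta$ one finds $\rho(N)\asymp N^{-\gamma/\beta}$. The rate that BPS approach is therefore the optimal one for approximation in $L_2$, and the gain in \eqref{eq:table} comes from their fourth moment assumption.

\begin{proof}[Proof of Theorem \ref{th:minimax}]
(a) The function $\rho$ is nonincreasing. Since $\bar H(2K)\ge4\bar H(K)$, an index $K$ in the sum for $\rho(x/2)$ yields an index $2K$ in the sum for $\rho(x)$, and the first term is at most $2^\gamma$ times the second. Thus $\rho(x/2)\le2^\gamma\rho(x)$, and so
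\begin{equation}\label{eq:doubling}
\rho(x)\le(2N/x)^\gamma\rho(N),\qquad0<x\le N .
\end{equation}
The term $K=M$ shows that $\rho(N)\ge(2N)^{-\gamma}$.

If $K$ is not resolved at $\lambda$, then $1/4<H(K)/\lambda$, so that $\bar H(K)\ge\lambda/4$. Markov's inequality gives $\mu(\kappa_K>\lambda)\le\min\{1,K/\lambda,\bar H(K)/\lambda^2\}$. By Lemma \ref{lem:bias},
\[
\|g-S_\lambda g\|^2\le N^{-\gamma}+2^\gamma\rho(\lambda/4).
\]
Now apply \eqref{eq:doubling} and \eqref{eq:transfer}.

(b) Let $\cD_N=\{K\in\cD:K\le N,\ \bar H(K)\ge N\}$. For $K\in\cD_N$ put $m_K=\lfloor\min\{K,\bar H(K)/N\}\rfloor\ge1$. The element $K$ of $\cD\cap(N/2,N]$ lies in $\cD_N$ and has $m_K=K$. Its term in $\rho(N)$ is at least $N^{-\gamma}/2$, whereas the terms with $K>N$ sum to at most $N^{-\gamma}/(1-2^{-\gamma})$. Therefore
\begin{equation}\label{eq:reduce}
\rho(N)\le C_\gamma\sum_{K\in\cD_N}K^{-\gamma}\Big(\frac{m_K}{4N}\Big)^\nu .
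\end{equation}

\emph{The law and the basis.} Take disjoint sets $\Theta_K\subset\mathbb R\setminus[0,1]$ of $m_K$ points, $K\in\cD_N$, and give each point mass $1/(4N)$. There are at most $2N$ points. Spread the remaining mass $\pi_0\ge1/2$ uniformly over $[0,1]$. Give the functions $\sqrt{4N}\,\Ind_{\{u\}}$, $u\in\Theta_K$, the indices $4K+1,\dots,4K+m_K$. These ranges are disjoint, since $m_K\le K$. Fill the other indices with the cosine basis of $L_2[0,1]$ divided by $\sqrt{\pi_0}$. The result is an orthonormal basis of $L_2(\mu)$. Using $\bar H(K)\le(K/k)^2\bar H(k)$ for $K\le k$, we get
\[
H(k)\le\pi_0\Big(\frac{2k}{\pi_0}\Big)^2+4N\sum_{K\in\cD_N,\,4K<k}m_K
\le8k^2+4\sum_{K\in\cD,\,4K<k}\bar H(K)\le\Big(\frac12+\frac13\Big)\bar H(k).
\]

\emph{The payoffs.} Let $c_1=5^{-\gamma}(1-2^{-\gamma})$. For signs $\sigma_u=\pm1$ put
\[
g=\sum_{K\in\cD_N}g_K,\qquad g_K=t_K\sum_{u\in\Theta_K}\sigma_u\Ind_{\{u\}},\qquad t_K=\Big(c_1K^{-\gamma}\Big(\frac{m_K}{4N}\Big)^{-2/p}\Big)^{1/2}.
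\]
Then $\|g_K\|_p^2=c_1K^{-\gamma}$ and $a_k^2\le\sum_{5K\ge k+1}g_K^2$. The triangle inequality in $L_{p/2}$ gives $\|a_k\|_p^2\le(k+1)^{-\gamma}$, so $g\in\cG$. The number
\[
W=\|g\|^2=c_1\sum_{K\in\cD_N}K^{-\gamma}\Big(\frac{m_K}{4N}\Big)^\nu
\]
does not depend on the signs, and $W\ge c_\gamma\rho(N)$ by \eqref{eq:reduce}.

\emph{The risk.} Draw the signs independently and uniformly. We have
\[
\|g-\hat g\|^2\ge Y:=\sum_{K\in\cD_N}\sum_{u\in\Theta_K}\frac{t_K^2}{4N}\,\Ind\{\sigma_u\hat g(u)\le0\}.
\]
The sample misses a given atom $u$ with probability $(1-1/(4N))^N\ge3/4$, and on that event $\sigma_u$ is independent of the data. Hence $\EE Y\ge3W/8$. Since $Y\le W$, it follows that $\PP(Y\ge W/8)\ge1/4$. The same bound then holds for at least one fixed choice of signs.
\end{proof}

When the transition from $t$ to $T$ is regular, the conditional expectation can be estimated more accurately than the payoff. We use the classical control variate step, as in \citet[Section 4]{Krieg}.

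\begin{corollary}\label{cor:conditional}
In the setting of Theorem \ref{th:minimax}(a), suppose that the conditional law of $U$ given $\cF_t$ has a density $s$ with respect to $\mu$, and that $\sup_u\EE[s(u)^2]\le B$. For $N\ge2$ and $n=\lfloor N/2\rfloor$ put
\[
\hat Y=\int g_n^*\,s\,d\mu+\frac1n\sum_{i=n+1}^{2n}\big(X_i-g_n^*(U_i)\big)s(U_i).
\]
Then $\EE(\hat Y-\EE[X|\cF_t])^2\le C_{\gamma,r}B\rho(N)/N$ for all $g\in\cG$. No estimator has a smaller order uniformly over these models, even when $\cF_t$ is trivial.
\end{corollary}

\begin{proof}
Given $\cF_t$ and the first $n$ observations, $\hat Y$ has mean $\EE[X|\cF_t]$ and variance at most $n^{-1}\int(g-g_n^*)^2s^2\,d\mu$. Take expectations and use Theorem \ref{th:minimax}(a) and \eqref{eq:doubling}. For the converse, take the model with random signs from the proof of Theorem \ref{th:minimax}(b). Given the data, the signs of the missed atoms are independent and uniform. So the expected conditional variance of $\int g\,d\mu$ is at least $\frac34\sum_Km_Kt_K^2/(4N)^2=3W/(16N)$.
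\end{proof}

\section{Legendre polynomials as sieves}\label{sec:legendre}

The law and the basis in Theorem \ref{th:minimax}(b) depend on $N$. We now show that the gain is also sharp for one classical basis, and that ordinary least squares cannot achieve it.

Let $\mu$ be uniform on $[-1,1]$ and let $e_k$ be the orthonormal Legendre polynomial of degree $k-1$. With $\cL f=-((1-u^2)f')'$ we have $\cL e_k=k(k-1)e_k$. This is the natural Regress-Later basis when $U=Z(T)$ and $Z$ is the stationary Jacobi diffusion with generator $-\cL/2$, for then $\EE[e_k(U)|\cF_t]=\exp(-k(k-1)(T-t)/2)\,e_k(Z(t))$.

The Legendre polynomial $L_n$ with $L_n(1)=1$ satisfies $|L_n|\le1$ and, for $n\ge1$, Bernstein's inequality $L_n(u)^2\le2/(\pi n\sqrt{1-u^2})$; see \citet[Section 7.21 and Theorem 7.3.3]{Szego}. Since $e_{n+1}=\sqrt{2n+1}\,L_n$, it follows that
\begin{equation}\label{eq:legendre}
e_k(u)^2\le\min\Big\{2k-1,\frac2{\sqrt{1-u^2}}\Big\},\qquad\kappa_K\le K^2,\qquad\mu(\kappa_K>\lambda)\le\frac{4K^2}{\lambda^2}.
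\end{equation}

\begin{theorem}\label{th:legendre}
Let $2\le p\le\infty$ and $r>\gamma>2\nu$. There are $c,C>0$, independent of $N$, such that the following hold.
\begin{itemize}
\item[(a)] $\sup_{g\in\cG}\EE\|g-g_N^*\|^2\le CN^{-\gamma/2-\nu}$.
\item[(b)] Every estimator $\hat g$ satisfies $\sup_{g\in\cG}\PP(\|g-\hat g\|^2\ge cN^{-\gamma/2-\nu})\ge1/4$.
\item[(c)] If $p=4$, then for every large $N$ there is a $g\in\cG$ for which ordinary least squares on the full sample satisfies
\[
\PP\Big(\min_{1\le K\le N}\|g-\hat g^K\|^2\ge cN^{-\gamma/2}(\log N)^{-\gamma-1/2}\Big)\ge\frac18 .
\]
\end{itemize}
\end{theorem}

Polynomial least squares is known to be ill-conditioned for degrees well above $\sqrt N$; see \citet{PTK} for equispaced points and \citet{XZ} for random ones. Part (c) turns this into a lower bound for one payoff and all degrees at once. The following lemma supplies members of $\cG$. Put $\alpha=\gamma/4+\nu/2$ and $m=\lceil\alpha\rceil$.

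\begin{lemma}\label{lem:class}
There is a $c_0>0$ such that $g\in\cG$ whenever $g\in C^\infty[-1,1]$ and
\[
\max\{\|g\|,\ \Lambda^{-m}\|\cL^mg\|\}\le c_0\Lambda^{-\alpha}\quad\text{for some }\Lambda\ge1 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:legendre}]
(a) By \eqref{eq:legendre}, every $K\le\sqrt\lambda$ in $\cD$ is resolved at $\lambda$, and Lemma \ref{lem:bias} gives
\[
\|g-S_\lambda g\|^2\le N^{-\gamma}+C\sum_{K\in\cD,\,K>\sqrt\lambda}K^{-\gamma}(K/\lambda)^{2\nu}\le N^{-\gamma}+C'\lambda^{-\gamma/2-\nu}.
\]
As $\gamma/2+\nu<\gamma$, the claim follows from \eqref{eq:transfer}.

(b) Fix a nonzero $\phi\in C_c^\infty(0,1)$ and put $\phi_N(u)=\phi(N(1-u))$. In the variable $y=N(1-u)$ we have $\cL=-N\partial_y\,y(2-y/N)\,\partial_y$, so $\|\cL^m\phi_N\|\le CN^m\|\phi_N\|$. By Lemma \ref{lem:class} with $\Lambda=N$, the two functions $g_\pm=\pm c'N^{-\alpha}\phi_N/\|\phi_N\|$ lie in $\cG$ for a small $c'>0$. Their support has mass at most $1/(2N)$, so the sample misses it with probability at least $1/2$. On that event $g_+$ and $g_-$ produce the same data, and $\hat g$ is at distance at least $c'N^{-\alpha}$ from one of them.

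(c) Let $d=\lceil(8m+4)\sqrt N\log N\rceil$ and take $N$ so large that $d\le N/2$. Put $q(u)=C_d(u/(1-1/N))$, where $C_d$ is the Chebyshev polynomial of degree $d$. On $I=[-1+1/N,1-1/N]$ we have $|q|\le1$, and Markov's inequality for polynomials gives $|q^{(i)}|\le(2d^2)^i\le N^{2i}$ there. For $u\ge1-1/(2N)$, the bound $C_d(x)\ge\frac12(x+\sqrt{x^2-1})^d$ with $x\ge1+1/(2N)$ gives
\begin{equation}\label{eq:cheb}
q(u)\ge\tfrac12(1+N^{-1/2})^d\ge\tfrac12N^{4m+2}.
\end{equation}
Choose a smooth $\chi$ with values in $[0,1]$, supported in $I$, equal to one for $|u|\le1-2/N$, and with $|\chi^{(i)}|=O(N^i)$ for each $i$. Define
\[
g=\varepsilon q\chi+b\,e_{d+1},\qquad\varepsilon=N^{-4m-1},\qquad b=\frac{(d+1)^{-\gamma/2}}{2\|e_{d+1}\|_4}.
\]
We have $\|q\chi\|\le1$ and $\|\cL^m(q\chi)\|=O(N^{4m})$. By Lemma \ref{lem:class} with $\Lambda=1$, $2\varepsilon q\chi\in\cG$ for large $N$. Also $2b\,e_{d+1}\in\cG$ by the definition of $\cG$, so $g\in\cG$ by convexity. From \eqref{eq:legendre} we get $\|e_{d+1}\|_4^4=O(\log N)$, and hence $b^2\ge c'N^{-\gamma/2}(\log N)^{-\gamma-1/2}$.

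If $K\le d$, then $\hat g^K$ is orthogonal to $e_{d+1}$, so $\|g-\hat g^K\|\ge b-\varepsilon\ge b/2$ for large $N$.

Now suppose that $|U_i|\le1-2/N$ for all $i$. This event has probability $(1-2/N)^N\to e^{-2}>1/8$. On it the data are values of the polynomial $\varepsilon q+b\,e_{d+1}\in V_{d+1}$ at $N$ almost surely distinct points. So $\hat g^K$ equals this polynomial for all $d<K\le N$. By \eqref{eq:cheb}, $\|g-\hat g^K\|=\varepsilon\|q(1-\chi)\|\ge\sqrt N/4$ for these $K$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The dimension at which the Gram matrix breaks down does not limit the accuracy of Regress-Later. Under the hypotheses of BPS, a correction of their estimator converges faster by a power of $N$. Local sieves attain the rate \eqref{eq:rho}, and no estimator can improve on that rate under the same bounds on $a_K$ and $H$. As in BPS, the problem has one period, the paths are drawn from the law of the model, and accuracy is measured against the number of paths. The new estimators use up to $2N$ basis functions, and we make no claim of optimality in terms of arithmetic operations.

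\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:start}]
Write $a_\cK=a'+a''$ with $a'=a_\cK\Ind\{\kappa_\cK\le N\}$. Let $\mathbf E$ be the $n_0\times\cK$ design matrix, and let $\mathbf a'$ and $\mathbf a''$ be the vectors of sampled values of $a'$ and $a''$. If $\sigma=\lambda_{\min}(G_N)>0$, the coefficient vector of $f_0-P_\cK g$ is $G_N^{-1}\mathbf E^\top(\mathbf a'+\mathbf a'')/n_0$. The matrix $G_N^{-1}\mathbf E^\top/\sqrt{n_0}$ has operator norm $\sigma^{-1/2}$. Hence
\[
\|f_0-P_\cK g\|^2\le2\sigma^{-2}\,|\mathbf E^\top\mathbf a'/n_0|^2+2\sigma^{-1}\,|\mathbf a''|^2/n_0 .
\]
We have $\EE|\mathbf a''|^2/n_0=\|a''\|^2$. Since $P_\cK a'=-P_\cK a''$,
\[
\EE|\mathbf E^\top\mathbf a'/n_0|^2\le\|P_\cK a'\|^2+\frac1{n_0}\int(a')^2\kappa_\cK\,d\mu\le\|a''\|^2+\frac2N\int(a')^2\kappa_\cK\,d\mu .
\]
Both expectations are at most $2\int a_\cK^2\min\{1,\kappa_\cK/N\}\,d\mu$. Markov's inequality and Assumption \ref{as:stable} complete the proof.
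\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:correction}]
Condition on $f_0,\dots,f_{j-1}$. Write $K=K_j$, $n=n_j$, $R=g-f_{j-1}$ and $\omega=n/(n+\kappa_K)$. By \eqref{eq:correction}, $f_j-f_{j-1}$ is the average of $n$ independent copies of $\omega(U)R(U)\sum_{k\le K}e_k(U)e_k$. This random element of $V_K$ has mean $P_K(\omega R)$ and expected squared norm $\int\omega^2R^2\kappa_K\,d\mu$. Moreover $P_Kg-f_{j-1}=P_KR$. Adding squared bias and variance,
\[
\EE\|f_j-P_Kg\|^2\le\int R^2\Big((1-\omega)^2+\frac{\omega^2\kappa_K}n\Big)d\mu=\int R^2\frac{\kappa_K}{n+\kappa_K}\,d\mu .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Write $\lambda=\lambda_n$, $S=S_\lambda$ and $\Gamma=\{u:\kappa_{k_\lambda(u)}(u)\le\lambda\}$. Let $K^\circ$ be the largest $K\le M$ that is resolved at $\lambda$. For $u\notin\Gamma$ we have $k_\lambda(u)=K^\circ$ and $\kappa_{K^\circ}(u)>\lambda$. Hence, for every $f\in L_2(\mu)$,
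\begin{equation}\label{eq:S}
|Sf(u)|\le\sqrt\lambda\,\|f\|\quad(u\in\Gamma),\qquad\|\Ind_{\Gamma^c}Sf\|\le\tfrac12\|f\| .
\end{equation}
Condition on the first $n-1$ observations, so that $\delta=h_{n-1}-P_Mg$ is fixed. Put $\delta^+=h_n-P_Mg$ and
\[
\xi^2=\EE\big(S\delta^+(U_n)\big)^2,\qquad\eta^2=\EE\|\delta^+-S\delta^+\|^2,\qquad\zeta^2=\lambda\,\EE\|\delta^+-\delta\|^2 .
\]
The objective $F$ in \eqref{eq:local} is quadratic on $V_M$ and minimal at $h_n$. Therefore
\[
F(P_Mg)=F(h_n)+\big(S\delta^+(U_n)\big)^2+\|\delta^+-S\delta^+\|^2+\lambda\|\delta^+\|^2 ,
\]
where $F(h_n)\ge\lambda\|\delta^+-\delta\|^2$. On the other hand $SP_Mg=Sg$, so
\[
\EE F(P_Mg)=\|g-Sg\|^2+\|g-Sg-a_M\|^2+\lambda\|\delta\|^2\le b_n+\lambda\|\delta\|^2 .
\]
It follows that
\begin{equation}\label{eq:energy}
\lambda\,\EE\|\delta^+\|^2+\xi^2+\eta^2+\zeta^2\le\lambda\|\delta\|^2+b_n .
\end{equation}

It remains to bound $\xi^2+\eta^2+\zeta^2$ from below. Because $\delta$ is fixed and $U_n$ has law $\mu$, we have $\|\Ind_\Gamma S\delta\|^2=\EE[\Ind_\Gamma(U_n)(S\delta(U_n))^2]$. By \eqref{eq:S},
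\[
\Ind_\Gamma(U_n)\,|S\delta(U_n)|\le|S\delta^+(U_n)|+\sqrt\lambda\,\|\delta^+-\delta\| ,
\]
so Minkowski's inequality gives $\|\Ind_\Gamma S\delta\|\le\xi+\zeta$. Now decompose
\[
\delta^+=(\delta^+-S\delta^+)+\Ind_\Gamma S\delta+\Ind_\Gamma S(\delta^+-\delta)+\Ind_{\Gamma^c}S\delta^+ .
\]
By \eqref{eq:S}, the last two terms have norms at most $\sqrt\lambda\,\|\delta^+-\delta\|$ and $\frac12\|\delta^+\|$. Hence $\frac12(\EE\|\delta^+\|^2)^{1/2}\le\eta+\xi+2\zeta$, and Cauchy--Schwarz gives
\[
\EE\|\delta^+\|^2\le24(\xi^2+\eta^2+\zeta^2).
\]
Insert this in \eqref{eq:energy} and take expectations over the first $n-1$ observations.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bias}]
If $k_\lambda(u)=M$, then $(g-S_\lambda g)(u)=a_M(u)$. Otherwise $k_\lambda(u)=\lfloor K/2\rfloor$ for some $K\in\cD$ with $K\le M$. By maximality of $k_\lambda(u)$, this $K$ is not resolved and $\kappa_K(u)>\lambda$. Thus
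\[
(g-S_\lambda g)^2\le a_M^2+\sum_{K\in\cD\text{ not resolved at }\lambda}a_{\lfloor K/2\rfloor}^2\,\Ind\{\kappa_K>\lambda\}.
\]
Integrate, apply H\"older's inequality to each term of the sum, and use $\|a_{\lfloor K/2\rfloor}\|_p^2\le2^\gamma K^{-\gamma}$ and $\|a_M\|^2\le N^{-\gamma}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:class}]
The operator $\cL$ is symmetric on $C^\infty[-1,1]$. For $k>K\ge1$ its eigenvalues satisfy $k(k-1)\ge(K+1)^2/2$, so $\|a_K\|\le2^m(K+1)^{-2m}\|\cL^mg\|$. Together with $\|a_K\|\le\|g\|$ and $m\ge\alpha$, this gives for all $K\ge0$
\[
\|a_K\|\le2^mc_0\Lambda^{-\alpha}\min\{1,\Lambda/(K+1)^2\}^m\le2^mc_0(K+1)^{-\gamma/2-\nu}.
\]
For $f\in V_K$, \eqref{eq:legendre} gives $\|f\|_\infty\le K\|f\|$, and hence $\|f\|_p\le K^\nu\|f\|$. Put $k_j=2^j(K+1)-1$. Then $a_K=\sum_{j\ge0}P_{k_{j+1}}a_{k_j}$, so
\[
\|a_K\|_p\le\sum_{j\ge0}k_{j+1}^\nu\|a_{k_j}\|\le\frac{2^{m+1}c_0}{1-2^{-\gamma/2}}\,(K+1)^{-\gamma/2}.
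\]
Take $c_0=2^{-m-1}(1-2^{-\gamma/2})$.
\end{proof}

\end{document}
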